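# THE NO-REPEAT RULE IS ASYMPTOTICALLY MINIMAX OPTIMAL FOR BLOCK KACZMARZ ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider consistent linear systems of arbitrary size that are split into $m\ge3$ blocks of rows, and let $\lambda$ be a lower bound for the nonzero eigenvalues of the average block projector. We determine the best worst-case convergence factor over all selection strategies and all relaxation parameters in $[0,\omega]$, where $1\le\omega\le2$. For fixed $m$ and $\lambda\to0$, it is $1-(1+o(1))\,m\omega\lambda/(m-\omega)$. It is attained by uniform random selection without immediate repetition. The lower bound covers strategies that know the whole system, and methods that take convex combinations of iterates. Hence none of these methods extends Young's square-root acceleration from two blocks to three. When convex combinations are allowed, $\omega<2$ and $\lambda$ is small, we find the optimal factor exactly. For unrelaxed projections and $\lambda\to0$, we also show that the no-repeat rule is worst-case optimal for single rows among strategies that ignore the residual, and that with many blocks of two rows greedy selection can be almost twice as slow.

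**Keywords.** Block Kaczmarz algorithm; Convergence rate; Greedy selection; Lower bound; Over-relaxation; Randomized Kaczmarz algorithm.

## 1. Introduction

Let
$$Ax=b \tag{1.1}$$
be a consistent real linear system whose rows are grouped into nonzero blocks $A_1,\dots,A_m$. Unless stated otherwise, $m\ge3$. We use the following notation.

- $\mathscr I=\{1,\dots,m\}$, $\mathscr R$ is the row space of $A$, and $x^\dagger$ is the minimum norm solution.
- $P_i$ is the projection onto $H_i=\{x\mid A_ix=b_i\}$.
- $Q_i$ is the orthogonal projector onto the row space of $A_i$, and $M=\frac1m\sum_iQ_i$.
- The *gap* $\lambda(A)$ is the smallest nonzero eigenvalue of $M$. For single rows of unit length, it is the smallest nonzero eigenvalue of $A^\top A/\|A\|_F^2$.
- For $1\le\omega\le2$, we put $\theta=\omega-1$ and $\gamma=m\omega/(m-\omega)$.

The relaxed block Kaczmarz algorithm starts from $x^0\in\mathscr R$ and computes
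$$x^{k+1}=x^k+\omega_k(P_{i_k}x^k-x^k). \tag{1.2}$$
This is also block successive over-relaxation (SOR) for $AA^\top y=b$. Many strategies for selecting $i_k$ have been proposed, including greedy [1], randomized [16] and greedy randomized [3] selection.

He, Wang and Qin [10] studied two strategies for single rows with $\omega_k=1$. Their modified randomized Kaczmarz (MRK) algorithm samples any row except the previous one; see also [14, 19]. Their greedy Kaczmarz (GK) algorithm takes the most distant hyperplane. For normalized rows, their results read as follows.

**Theorem 1.1.** ([10]) *Let every block be a row of unit length, and let $\lambda=\lambda(A)$. Then*
$$\|x^{k+1}-x^\dagger\|^2\le\Big(1-\frac{m\lambda}{m-1}\Big)^k(1-\lambda)\|x^0-x^\dagger\|^2 \tag{1.3}$$
*holds for GK, and holds in expectation for MRK.*

In [10], greedy selection is motivated by the search for the strategy with the fastest convergence. Upper bounds such as (1.3) cannot identify that strategy. For two blocks, alternation with a suitable relaxation parameter needs only about $\lambda^{-1/2}$ steps per digit of accuracy. This is Young's theory [20], and its form for two subspaces is given in [7]. For more blocks, there are sharp results on cyclic selection [17, 21] and on the ordering of a sweep [11, 15, 18]. These do not determine what an arbitrary strategy can achieve.

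We therefore minimize over all strategies. Put
$$E_k^{\rm seq}=\sup_{A,b,x^0}\ \min_{i_l\in\mathscr I,\ \omega_l\in[0,\omega]}\frac{\|x^k-x^\dagger\|}{\|x^0-x^\dagger\|}.$$
The supremum runs over systems of any size with $m$ blocks and $\lambda(A)\ge\lambda$, and over $x^0\in\mathscr R\setminus\{x^\dagger\}$. The minimum is taken after the system is known, so it allows unlimited look-ahead.

We also consider a larger class of methods. Let $D_0=\{x^0\}$ and
$$D_{k+1}=\operatorname{conv}\{x+t(P_ix-x)\mid x\in D_k,\ i\in\mathscr I,\ 0\le t\le\omega\}.$$
Thus $D_k$ contains everything obtainable from $k$ rounds of parallel relaxed projections and averaging. For $\omega=2$, this covers Cimmino's method, string averaging [6], Douglas–Rachford schemes such as [4], and their Halpern versions anchored at $x^0$. Define $E_k^{\rm avg}$ like $E_k^{\rm seq}$, with the minimum taken over $x^k\in D_k$. The optimal convergence factors are
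$$R^{\rm seq}=\limsup_{k\to\infty}(E_k^{\rm seq})^{1/k},\qquad R^{\rm avg}=\limsup_{k\to\infty}(E_k^{\rm avg})^{1/k}.$$

Suppose that
$$0<\lambda<\frac{(\sqrt{m-1}-\sqrt{\omega-1})^2}{m\omega}, \tag{1.4}$$
and let $\rho$ be the larger root of
$$(m-1)\rho^2-(m-2+\omega-m\omega\lambda)\rho+\omega-1=0. \tag{1.5}$$
Our main result is the following.

**Theorem 1.2.** *Let $m\ge3$ and $1\le\omega\le2$, and assume (1.4).*

(i) *$E_k^{\rm seq}\ge E_k^{\rm avg}\ge\rho^k$ for all $k\ge0$.*

(ii) *For fixed $m$ and $\omega$, as $\lambda\to0$, both $R^{\rm seq}$ and $R^{\rm avg}$ are equal to*
$$1-\frac{m\omega}{m-\omega}\,\lambda+O(\lambda^{3/2}).$$
*Uniform sampling without immediate repetition attains this factor in root mean square. It uses the constant relaxation parameter $\omega$ if $\omega<2$, and $2-\sqrt\lambda$ if $\omega=2$.*

(iii) *If $\rho\ge\max\{\omega-1,\,1/(m-1)\}$, then $R^{\rm avg}=\rho$.*

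So, to first order and in the worst case, the no-repeat rule of [10] obtains all that block selection can gain. Every method in these classes needs on the order of $1/\lambda$ rounds per digit as soon as $m\ge3$.

Section 3 proves the upper bounds. Section 4 proves the lower bound, and shows that $O(\lambda^{-5})$ unknowns suffice for it at fixed accuracy when $\omega=2$. Section 5 treats single rows and greedy selection for $\omega=1$.

Several ingredients have earlier sources. The system in Section 4 is modelled on Haagerup's positive definite functions $\rho^{|w|}$ on free groups [9] and their extensions by Bożejko [5]. For $\omega=2$, recurrence (3.4) is the usual recurrence for non-backtracking walks [2]. A norm defined by the pseudoinverse is used in the analysis of the accelerated Kaczmarz algorithm [12]. The equiangular matrix in Section 5 is the example studied in [11, 17].

## 2. Preliminaries

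Put $T_i=I-\omega Q_i$. A step (1.2) with $\omega_k=\omega$ maps the error $e^k=x^k-x^\dagger\in\mathscr R$ to $T_{i_k}e^k$. Since $T_i$ equals $-\theta I$ on the range of $Q_i$ and $I$ on its kernel,
$$Q_iT_i=-\theta Q_i,\qquad T_i^2=(1-\theta)T_i+\theta I, \tag{2.1}$$
$$\|T_ie\|^2=\|e\|^2-\omega(2-\omega)\|Q_ie\|^2. \tag{2.2}$$

**Lemma 2.1.** *Under (1.4), we have $\sqrt{\theta/(m-1)}<\rho<1$ and*
$$m\omega\lambda=(1-\rho)\Big(m-1-\frac\theta\rho\Big). \tag{2.3}$$
*Moreover, $\rho=1-\gamma\lambda+O(\lambda^2)$ as $\lambda\to0$.*

*Proof.* By (1.4), the number $m-2+\omega-m\omega\lambda$ lies strictly between $2\sqrt{(m-1)\theta}$ and $2(m-1)$. Hence the roots of (1.5) are real, distinct and nonnegative, with product $\theta/(m-1)$ and mean less than $1$. The polynomial is positive at $1$, which gives the bounds on $\rho$. Equation (2.3) is a rearrangement of (1.5). Its second factor is at least $m-1-\sqrt{m-1}>0$. Thus $1-\rho=O(\lambda)$, and that factor equals $m-\omega+O(\lambda)$. □

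On $\mathscr R$ we use the inner product $\langle y,z\rangle_*=y^\top M^+z$, where $M^+$ is the pseudoinverse.

**Lemma 2.2.** *If $0<\lambda\le\lambda(A)$ and $z\in\mathscr R$, then $\|z\|_*^2\le\|z\|^2/\lambda$ and $\|Q_iz\|_*^2\le m\|Q_iz\|^2$.*

*Proof.* The first inequality is immediate. With $L=(M^+)^{1/2}$, the relation $Q_i\preceq mM$ gives $\|LQ_i\|^2=\|LQ_iL\|\le m$. □

A word $u=u_1\cdots u_k$ with letters in $\mathscr I$ is *reduced* if adjacent letters differ. We write $|u|=k$ and $T_u=T_{u_1}\cdots T_{u_k}$. The empty word $\varnothing$ is reduced, and $T_\varnothing=I$.

**Lemma 2.3.** *Every product of $k$ factors $I-tQ_i$, with parameters $t\in[0,\omega]$, is a convex combination of operators $T_u$ with $u$ reduced and $|u|\le k$. The coefficients depend only on $\omega$, the indices and the parameters. Consequently,*
$$D_k-x^\dagger\subset\operatorname{conv}\{T_ue^0\mid u\text{ reduced},\ |u|\le k\}.$$

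*Proof.* We have $I-tQ_i=(1-t/\omega)I+(t/\omega)T_i$. Let $u$ be reduced. If it does not begin with $i$, then $iu$ is reduced and $T_iT_u=T_{iu}$. If $u=iw$, then $T_iT_u=(1-\theta)T_u+\theta T_w$ by (2.1). Since $0\le\theta\le1$, both assertions follow by induction. □

The last two lemmas are needed only for Theorem 4.4.

**Lemma 2.4.** ([8]) *Fix $m\ge3$ and $\varepsilon>0$. Let $S_1,\dots,S_m$ be the permutation matrices of independent uniformly random perfect matchings on $N$ points, with $N$ even. With probability tending to $1$ as $N\to\infty$, the second largest eigenvalue of $\sum_iS_i$ is at most $2\sqrt{m-1}+\varepsilon$.*

**Lemma 2.5.** ([13]) *Let $Z$ be a function of at most $N$ independent random variables, and suppose that changing one variable changes $Z$ by at most $d$. Then $\mathbb P(|Z-\mathbb EZ|\ge t)\le2\exp(-2t^2/(Nd^2))$ for $t>0$.*

## 3. A Relaxed Modified Randomized Kaczmarz Algorithm

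For normalized single rows and $\omega=1$, the following algorithm is the MRK algorithm of [10].

> **Algorithm 3.1** Relaxed Block MRK Algorithm
>
> **Input:** $A$, $b$, $\omega\in[1,2)$ and $\ell$. **Output:** $x^\ell$.
>
> Step 0: Take $x^0\in\mathscr R$, and select $i_{-1}\in\mathscr I$ uniformly.
>
> **for** $k=0,1,\dots,\ell-1$ **do**
>
> Step 1: Select $i_k\in\mathscr I\setminus\{i_{k-1}\}$ uniformly, and set $x^{k+1}=x^k+\omega(P_{i_k}x^k-x^k)$.
>
> **endfor**

**Theorem 3.1.** *Let $0<\lambda\le\lambda(A)$ and $1\le\omega<2$. Put*
$$\beta=\frac{\omega}{m-\omega},\qquad c=\frac{m(m-1)^2\beta^2}{\omega(2-\omega)},\qquad B=(1+\beta\sqrt{m\lambda})^2+c\lambda .$$
*Then Algorithm 3.1 satisfies*
$$\mathbb E\|x^k-x^\dagger\|^2\le\exp\Big(1-\frac{2\gamma\lambda k}{B}\Big)\|x^0-x^\dagger\|^2,\qquad\forall k\ge0. \tag{3.1}$$

*Proof.* Define
$$y^k=e^k+\beta Q_{i_{k-1}}e^k,\qquad \Phi_k=\|y^k\|_*^2+c\|e^k\|^2.$$
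Let $\mathbb E_k$ denote expectation conditional on $i_{-1},\dots,i_{k-1}$, and write $e=e^k$ and $j=i_{k-1}$. Since $\omega+\beta\theta=(m-1)\beta$, (2.1) gives
$$y^{k+1}=e-(m-1)\beta Q_{i_k}e.$$
Also, $\sum_{i\ne j}\langle e,Q_ie\rangle_*=m\|e\|^2-\langle e,Q_je\rangle_*$. Using $m\beta=\gamma$ and Lemma 2.2, we obtain
$$\begin{aligned}\mathbb E_k\|y^{k+1}\|_*^2&=\|e\|_*^2+2\beta\langle e,Q_je\rangle_*-2\gamma\|e\|^2+(m-1)\beta^2\sum_{i\ne j}\|Q_ie\|_*^2\\&\le\|y^k\|_*^2-2\gamma\|e\|^2+m(m-1)\beta^2\sum_{i\ne j}\|Q_ie\|^2 .\end{aligned}$$
By (2.2),
$$\mathbb E_k\|e^{k+1}\|^2=\|e\|^2-\frac{\omega(2-\omega)}{m-1}\sum_{i\ne j}\|Q_ie\|^2.$$
The choice of $c$ makes the two sums cancel, so
$$\mathbb E_k\Phi_{k+1}\le\Phi_k-2\gamma\|e^k\|^2. \tag{3.2}$$
Lemma 2.2 also gives $\Phi_k\le(B/\lambda)\|e^k\|^2$. With $\tau=2\gamma\lambda/B$, it follows that
$$\mathbb E\Phi_k\le\frac B\lambda\exp(-\tau k)\|e^0\|^2. \tag{3.3}$$

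Let $h=\lfloor1/\tau\rfloor$, and sum the expectations of (3.2) from $k$ to $k+h$. The error norms are nonincreasing, so $2\gamma(h+1)\mathbb E\|e^{k+h}\|^2\le\mathbb E\Phi_k$. Since $\tau h\le1\le\tau(h+1)$, (3.3) yields
$$\mathbb E\|e^{k+h}\|^2\le\exp(-\tau k)\|e^0\|^2\le\exp(1-\tau(k+h))\|e^0\|^2.$$
For indices smaller than $h$, the factor in (3.1) is at least $1$, and the estimate is trivial. □

**Remark 3.2.** For fixed $m$ and $\omega$, we have $B\to1$ as $\lambda\to0$. For $\omega=1$, the exponent in (3.1) is then twice that in (1.3). Independent uniform sampling gives $\mathbb Ee^k=(I-\omega M)^ke^0$, so its root mean square factor is at least $1-\omega\lambda(A)$ for some initial guess. Avoiding repetition therefore improves the true exponent, asymptotically by at least $m/(m-\omega)$.

The mean of Algorithm 3.1 can be computed by a deterministic parallel iteration.

> **Algorithm 3.2** Averaged No-Repeat Algorithm
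>
> **Input:** $A$, $b$, $\omega\in[1,2)$ and $\ell$. **Output:** $x^\ell$.
>
> Step 0: Take $x^0\in\mathscr R$, and set $y_j^0=x^0$ for all $j\in\mathscr I$.
>
> **for** $k=0,1,\dots,\ell-1$ **do**
>
> Step 1: For each $j$, set $z_j^k=\frac1{m-1}\sum_{i\ne j}y_i^k$ and $y_j^{k+1}=z_j^k+\omega(P_jz_j^k-z_j^k)$.
>
> Step 2: Set $x^{k+1}=\frac1m\sum_jy_j^{k+1}$.
>
> **endfor**

**Theorem 3.3.** *Assume (1.4), $\lambda\le\lambda(A)$ and $\rho\ge\max\{\theta,1/(m-1)\}$. Then Algorithm 3.2 satisfies $x^k\in D_k$ and*
$$\|x^k-x^\dagger\|\le2k\rho^{k-1}\|x^0-x^\dagger\|,\qquad\forall k\ge1.$$

*Proof.* By induction, $y_j^k$, $z_j^k$ and $x^k$ belong to $D_k$. Translate so that $x^\dagger=0$. We have $(m-1)z_j^k=me^k-y_j^k$ and $\sum_jz_j^k=me^k$. For $k\ge1$, (2.1) gives $T_jy_j^k=(1-\theta)y_j^k+\theta z_j^{k-1}$. Averaging $y_j^{k+1}=T_jz_j^k$ over $j$, we find
$$(m-1)e^{k+1}=\big((m-1+\theta)I-m\omega M\big)e^k-\theta e^{k-1},\qquad e^1=(I-\omega M)e^0. \tag{3.4}$$

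On an eigenspace of $M$ with eigenvalue $\mu\in[\lambda,1]$, the characteristic polynomial of (3.4) is $r^2-\sigma(\mu)r+p$, where
$$\sigma(\mu)=\frac{m-1+\theta-m\omega\mu}{m-1},\qquad p=\frac\theta{m-1}\le\rho^2.$$
By (1.5), $\sigma(\lambda)=\rho+p/\rho$. The hypothesis gives $(\rho-\theta)(\rho-\frac1{m-1})\ge0$, that is,
$$-\sigma(1)=\theta+\frac1{m-1}\le\rho+\frac p\rho.$$
Hence $|\sigma(\mu)|\le\rho+p/\rho$. Nonreal roots have modulus $\sqrt p$, and $t+p/t$ increases for $t\ge\rho$. So both roots $r_1,r_2$ have modulus at most $\rho$.

Put $h_l=\sum_{s=0}^lr_1^sr_2^{l-s}$ and $h_{-1}=0$. Then $|h_l|\le(l+1)\rho^l$. On this eigenspace, $e^k$ is $e^0$ multiplied by $(1-\omega\mu)h_{k-1}-ph_{k-2}$. The modulus of this number is at most $k\rho^{k-1}+(k-1)\rho^k$. □

**Remark 3.4.** Recurrence (3.4) is the heavy ball method with momentum $(\omega-1)/(m-1)$. For $m=2$, this momentum can approach $1$, and (1.5) becomes Young's relation $\rho^2+\omega-1=\omega(1-2\lambda)\rho$. For $m\ge3$, the momentum is at most $1/2$.

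## 4. A Lower Bound for All Selection Strategies

By Lemma 2.3, it is enough to bound a linear functional on the vectors $T_ue^0$ with $u$ reduced. We build a system on which this functional depends only on $|u|$. No order of the blocks then has an advantage.

**Theorem 4.1.** *Let $1\le\omega\le2$ and $\ell\ge1$, and assume (1.4). There are a system with $m$ blocks and $\lambda(A)\ge\lambda$, and an initial guess $x^0\ne x^\dagger$, such that*
$$\|x-x^\dagger\|\ge\rho^k\|x^0-x^\dagger\|,\qquad\forall x\in D_k,\quad 0\le k\le\ell.$$

*Proof.* Take one unknown $x_w$, with coordinate vector $f_w$, for each reduced word $w$ with $|w|\le\ell$. Let $b=0$ and $x^0=f_\varnothing$. Block $i$ consists of the row
$$\sqrt{1-\rho}\,f_\varnothing-\sqrt{\rho+\theta}\,f_i$$
and, for each nonempty reduced word $w$ that does not begin with $i$, the row
$$f_w-\sqrt\theta\,f_{iw}\quad\text{if }|w|<\ell,\qquad\qquad\sqrt\omega\,f_w\quad\text{if }|w|=\ell.$$
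The rows of a block have disjoint supports and squared norm $\omega$. Hence $\omega Q_i=A_i^\top A_i$ and $m\omega\,x^\top Mx=\|Ax\|^2$.

We first estimate the gap. Put $t=(m-1)\rho$. The arithmetic–geometric mean inequality gives
$$(x_w-\sqrt\theta\,x_{iw})^2\ge\Big(1-\frac\theta t\Big)x_w^2+(\theta-t)x_{iw}^2$$
and, since $\rho+\theta-m\rho=\theta-t$,
$$\big(\sqrt{1-\rho}\,x_\varnothing-\sqrt{\rho+\theta}\,x_i\big)^2\ge(1-\rho)\Big(1-\frac{\rho+\theta}{m\rho}\Big)x_\varnothing^2+(\theta-t)x_i^2.$$
For the remaining rows, $\omega x_w^2\ge(1-\theta/t)x_w^2$.

Add these inequalities over all rows. A nonempty word receives the coefficient $\theta-t$ in the block of its first letter, and $1-\theta/t$ in each other block. By (2.3), its total coefficient is
$$\theta-t+(m-1)\Big(1-\frac\theta t\Big)=(1-\rho)\Big(m-1-\frac\theta\rho\Big)=m\omega\lambda .$$
The coefficient of $x_\varnothing^2$ is $m(1-\rho)\big(1-\frac{\rho+\theta}{m\rho}\big)$, which is the same number. Thus $M\succeq\lambda I$. In particular, $\mathscr R$ is the whole space.

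Next, $T_i=I-A_i^\top A_i$ satisfies
$$T_if_\varnothing=\rho f_\varnothing+\sqrt{(1-\rho)(\rho+\theta)}\,f_i,\qquad T_if_w=\sqrt\theta\,f_{iw},$$
where $1\le|w|<\ell$ and $w$ does not begin with $i$. Let $u$ be reduced, with $1\le|u|\le\ell$. By induction on $|u|$, the vector $T_uf_\varnothing-\rho^{|u|}f_\varnothing$ is supported on nonempty words of length at most $|u|$ that have the same first letter as $u$. Therefore
$$\langle f_\varnothing,T_uf_\varnothing\rangle=\rho^{|u|}. \tag{4.1}$$
By Lemma 2.3, every $x\in D_k$ with $k\le\ell$ satisfies $\|x\|\ge\langle f_\varnothing,x\rangle\ge\rho^k$. □

*Proof of Theorem 1.2.* Part (i) is Theorem 4.1. Part (iii) follows from (i) and Theorem 3.3.

For (ii), a minimum over strategies is at most the root mean square error of Algorithm 3.1. If $\omega<2$, then Theorem 3.1 gives
$$\rho\le R^{\rm avg}\le R^{\rm seq}\le\exp(-\gamma\lambda/B),\qquad B=1+O(\sqrt\lambda).$$
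By Lemma 2.1, both ends equal $1-\gamma\lambda+O(\lambda^{3/2})$. If $\omega=2$, apply Theorem 3.1 with the parameter $2-\sqrt\lambda$. Then $\beta\le2$ and $c\le8m/\sqrt\lambda$, so again $B=1+O(\sqrt\lambda)$. The value of $\gamma$ changes by $O(\sqrt\lambda)$, and the same expansion follows. □

**Remark 4.2.** Let $\omega=2$ and $\lambda\le1/40$. Then (1.4) holds for every $m\ge3$, and Lemma 2.1 gives
$$1-\rho\le\frac{2m\lambda}{m-1-\sqrt{m-1}}\le11\lambda .$$
A worst-case factor $1-\Omega(\sqrt\lambda)$ thus requires leaving the sets $D_k$, for example by extrapolation.

**Remark 4.3.** For $\omega=1$, the system with $\ell=1$ works for every $k$, because $T_if_j=0$ for $j\ne i$. Its sets $H_i$ are $m$ equiangular lines.

In general, the system of Theorem 4.1 has exponentially many unknowns. The next theorem shows that polynomially many suffice, with nearly the same constants.

**Theorem 4.4.** *Let $m\ge3$, $\omega=2$ and $0<\eta<1$. There are $C,\lambda_0>0$, depending only on $m$ and $\eta$, with the following property. For $0<\lambda\le\lambda_0$, there are a system with $m$ blocks, at most $C\lambda^{-5}$ unknowns and $\lambda(A)\ge(1-\eta)\lambda$, and an initial guess $x^0\ne x^\dagger$, such that*
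$$\|x-x^\dagger\|\ge(\rho^k-\eta)\|x^0-x^\dagger\|,\qquad\forall x\in D_k,\quad k\ge0.$$

*Proof.* Put $\ell=\lceil1/(\eta\lambda)\rceil$ and $\delta=\eta/(3\ell^2)$. Let $N$ be the least even integer with $N\ge256m\ell/\delta^2$, so that $N=O(\lambda^{-5})$. Take random matchings $S_i$ as in Lemma 2.4, and define $S_u$ like $T_u$. There are at most $2m^\ell$ words of length at most $\ell$. All limits below are taken as $\lambda\to0$.

*Step 1. With probability tending to $1$, each $S_u$ with $u$ reduced and $1\le|u|\le\ell$ has fewer than $\delta N/4$ fixed points.*

Fix $u$, and let $F$ be the number of fixed points of $S_u$. Draw independent uniform points $p_1,\dots,p_\ell$, and follow the path of each under the successive matchings in $S_u$. The paths contain at most $2\ell^2\le\delta N/8$ points in total. Let $G$ be the event that each $p_s$ is fixed by $S_u$ and lies on none of the earlier paths. Conditioning on the matchings gives
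$$\mathbb P(G)\ge(\delta/8)^\ell\,\mathbb P(F\ge\delta N/4).$$

For an upper bound, expose the matchings only along the paths. Suppose that $p_s$ has not been visited before. As long as its path meets only new points, its next edge is unexposed, because $u$ is reduced. The next point is then uniform among at least $N/2$ points, so it has been visited with probability at most $4\ell^2/N$. A path that returns to $p_s$ must meet a visited point. Hence $\mathbb P(G)\le(4\ell^3/N)^\ell$, and
$$\mathbb P(F\ge\delta N/4)\le\Big(\frac{32\ell^3}{\delta N}\Big)^\ell\le(2m)^{-\ell}.$$
A union bound proves the claim.

Put $Q_i^0=(I-S_i)/2$ and $M^0=\frac1m\sum_iQ_i^0$. Since $2\sqrt{m-1}<m$, Lemma 2.4 lets us fix matchings that satisfy Step 1 and have $M^0\succeq\kappa I$ on the orthogonal complement of the constant vector $\mathbf 1$. Here $\kappa>0$ depends only on $m$.

*Step 2. There are unit vectors $g_i$ with $S_ig_i=-g_i$ such that*
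$$|\langle g_i,S_ug_j\rangle|\le\delta\quad\text{whenever }iuj\text{ is reduced and }|iuj|\le\ell. \tag{4.2}$$

On each edge of matching $i$, give $g_i$ the values $N^{-1/2}$ and $-N^{-1/2}$ in a uniformly random order, independently over all edges and all $i$. If $i\ne j$, the inner product in (4.2) has mean zero. If $i=j$, then $u$ is nonempty, and only fixed points of $S_u$ or $S_{iu}$ contribute to the mean. By Step 1, the mean has modulus at most $\delta/2$.

The inner product depends on at most $N$ signs, and changing one sign changes it by at most $8/N$. By Lemma 2.5, (4.2) fails for a given word with probability at most $2\exp(-\delta^2N/128)\le2\exp(-2m\ell)$. A union bound applies again.

*Step 3. The system and its iterates.*

Add a unit vector $\xi$ orthogonal to $\mathbb R^N$, and set $Q_i^0\xi=0$. Define
$$q_i=\frac{\sqrt{1-\rho}\,\xi-\sqrt{1+\rho}\,g_i}{\sqrt2},\qquad Q_i=Q_i^0-g_ig_i^\top+q_iq_i^\top .$$
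Each $Q_i$ is an orthogonal projector with $Q_i\mathbf 1=0$ and $\|Q_i-Q_i^0\|=\sqrt{(1-\rho)/2}$. Let the rows of $A_i$ be a basis of its range, and take $b=0$ and $x^0=\xi$. For $T_i=I-2Q_i$ and $y\in\mathbb R^N$, we have
$$T_i\xi=\rho\xi+\sqrt{1-\rho^2}\,g_i,\qquad\|T_iy-S_iy\|\le2|\langle g_i,y\rangle|.$$
The inequality holds because the isometries $T_i$ and $S_i$ agree on the vectors of $\mathbb R^N$ orthogonal to $g_i$.

For a reduced word $i_k\cdots i_1$ with $k\le\ell$, put
$$z_k=\rho^k\xi+\sqrt{1-\rho^2}\sum_{s=1}^k\rho^{s-1}S_{i_k}\cdots S_{i_{s+1}}g_{i_s}.$$
If $k<\ell$ and $i_{k+1}\ne i_k$, then (4.2) gives $\|T_{i_{k+1}}z_k-z_{k+1}\|\le2k\delta$. The $T_i$ are isometries, so these errors add up to at most $\ell^2\delta$. Hence
$$\big|\langle\xi,T_u\xi\rangle-\rho^{|u|}\big|\le\eta/3\quad\text{for all reduced }u\text{ with }|u|\le\ell. \tag{4.3}$$
Lemma 2.3 now gives the required estimate for $k\le\ell$. For $k>\ell$ it is trivial, because (2.3) gives $\rho\le1-2\lambda$, and so $\rho^k\le\exp(-2/\eta)\le\eta$.

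*Step 4. The gap.*

Let $k=\lceil1/\lambda\rceil\le\ell$. By Lemma 2.3, $(I-M)^k$ is a convex combination of the $T_u$, with the same coefficients as for the system of Theorem 4.1. That system has $\lambda I\preceq M\preceq I$. Comparing (4.1) with (4.3), we obtain for the present system
$$\langle\xi,(I-M)^k\xi\rangle\le(1-\lambda)^k+\eta/3.$$
Suppose that $M$ has a unit eigenvector $v\perp\mathbf 1$ with eigenvalue $\mu<(1-\eta)\lambda$. Then
$$\kappa\big(1-\langle v,\xi\rangle^2\big)\le v^\top M^0v\le\lambda+\sqrt{(1-\rho)/2}=o(1).$$
Since $\langle v,\xi\rangle^2(1-\mu)^k\le\langle\xi,(I-M)^k\xi\rangle$, it follows that
$$\exp(\eta-1)\le\exp(-1)+\eta/3+o(1).$$
This is false for small $\lambda$, because $\exp(\eta-1)-\exp(-1)\ge\eta\exp(-1)>\eta/3$. Thus $\lambda(A)\ge(1-\eta)\lambda$ and $x^0\in\mathscr R=\mathbf 1^\perp$. □

## 5. Comparison with Other Strategies

In this section, $\omega_k=1$ for all $k$. We first return to single rows. Call a strategy *blind* if its index sequence is independent of the initial error. It may be random and may depend on $A$ in any way. Cyclic orders, reshuffling, importance sampling and MRK are all blind.

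**Theorem 5.1.** *Let $0<\lambda<1/m$, and let $A\in\mathbb R^{m\times m}$ have unit rows with pairwise inner products $1-m\lambda$. Then $\lambda(A)=\lambda$. If $x^0-x^\dagger$ is uniform on the unit sphere, then every blind strategy with $\omega_k=1$ satisfies*
$$\mathbb E\|x^k-x^\dagger\|^2\ge\frac{m-1}{m}\,(1-m\lambda)^{2(k-1)/(m-1)},\qquad\forall k\ge1. \tag{5.1}$$

*Proof.* Put $t=1-m\lambda$. Then $AA^\top=(1-t)I+t\mathbf 1\mathbf 1^\top$ has smallest eigenvalue $m\lambda$, which gives the gap.

For $i\ne j$, the projection from $\ker A_i$ to $\ker A_j$ has singular values $1,\dots,1,t$. Let $W=T_{i_{k-1}}\cdots T_{i_0}$. The $m-1$ singular values of its restriction to $\ker A_{i_0}$ therefore have product at least $t^{k-1}$. By the arithmetic–geometric mean inequality,
$$\|W\|_F^2\ge(m-1)t^{2(k-1)/(m-1)}.$$
Conditional on the indices, the expected squared error is $\|W\|_F^2/m$. □

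As $\lambda\to0$, the exponents in (5.1) and in (3.1) with $\omega=1$ are both $(1+o(1))\,2m\lambda/(m-1)$ per step. So the MRK algorithm of [10], with normalized rows, is asymptotically worst-case optimal among blind strategies.

Greedy selection takes the block that maximizes $\|P_ix^k-x^k\|$. For large $m$, it does not attain the optimal factor of Theorem 1.2.

**Theorem 5.2.** *Let $\eta>0$. For every sufficiently large $m$, there are systems with $m$ blocks of two rows and arbitrarily small gap $\lambda=\lambda(A)$, and initial guesses $x^0\ne x^\dagger$, on which greedy selection with $\omega_k=1$ has no ties and satisfies*
$$\|x^k-x^\dagger\|^2\ge\big(1-(1+\eta)\lambda\big)^k\|x^0-x^\dagger\|^2,\qquad\forall k\ge0.$$

*Proof.* Fix $a\in(0,1/2)$ with $2-2a<1+\eta$. Indices are taken modulo $m$. Let $f_j$ be the coordinate vectors of $\mathbb R^m$, and put
$$v_j=\sqrt{1-a^2}\sum_{l=0}^{m-1}a^lf_{j-l}.$$
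For $0\le d\le m/2$, we have $\langle v_j,v_{j+d}\rangle=a^d+O(a^{m/2})$. The mean $\bar v$ has norm $O(m^{-1/2})$. The unit vectors $y_j=(v_j-\bar v)/\|v_j-\bar v\|$ therefore satisfy
$$\sum_jy_j=0,\qquad\langle y_j,y_{j+d}\rangle=a^d+o(1),$$
uniformly in $0\le d\le m/2$ as $m\to\infty$. The inner products do not depend on $j$. Write $a_m=\langle y_{j-1},y_j\rangle$.

Let $\Pi_j$ be the orthogonal projector onto $\operatorname{span}\{y_{j-1},y_j\}$. Every index $k$ equals $j-1-l$ or $j+l$ for some $0\le l\le(m-1)/2$. In these two cases, $\Pi_jy_k$ equals $a^ly_{j-1}+o(1)$ and $a^ly_j+o(1)$, respectively. Hence, uniformly,
$$\|\Pi_j(y_k-y_j)\|^2=\begin{cases}1+a^{2l}-2a^{l+1}+o(1),&k=j-1-l,\\(1-a^l)^2+o(1),&k=j+l.\end{cases} \tag{5.2}$$
This is $2-2a+o(1)$ for $j=k+1$, and at most $1+o(1)$ otherwise. Fix $m$ so large that $j=k+1$ is the unique maximizer and $2-2a_m<1+\eta$.

Let $Y=\operatorname{span}\{y_j\}$, and work in $\mathbb R\xi\oplus Y$, where $\xi\perp Y$ is a unit vector. For small $\varepsilon>0$, put $z_j=\xi+\varepsilon y_j$. Let the row space of block $j$ be the orthogonal complement of $z_j$ in $\operatorname{span}\{\xi,y_{j-1},y_j\}$. Take $b=0$ and $x^0=z_0$. Then $Q_j=\Pi_j+O(\varepsilon)$, and
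$$Q_jz_k=\varepsilon Q_j(y_k-y_j),\qquad P_jz_{j-1}=tz_j,\qquad t=\frac{1+\varepsilon^2a_m}{1+\varepsilon^2}.$$
By (5.2), for small $\varepsilon$ the unique greedy choice at a positive multiple of $z_k$ is block $k+1$. Hence $x^k=t^kz_k$, where $t^2=1-(2-2a_m)\varepsilon^2+O(\varepsilon^4)$. All $z_k$ have the same norm.

It remains to compute the gap. We have $Q_j\xi=-\varepsilon Q_jy_j=-\varepsilon y_j+O(\varepsilon^2)$. Since $\sum_jy_j=0$, the matrix of $M$ on $\mathbb R\xi\oplus Y$ is
$$\begin{pmatrix}\varepsilon^2+O(\varepsilon^3)&O(\varepsilon^2)\\O(\varepsilon^2)&\frac1m\sum_j\Pi_j+O(\varepsilon)\end{pmatrix}.$$
The matrix $\sum_j\Pi_j$ is positive definite on $Y$. Taking the Schur complement shows that $M$ is positive definite and $\lambda(A)=\varepsilon^2+O(\varepsilon^3)$. Thus $t^2\ge1-(1+\eta)\lambda(A)$ for all small $\varepsilon$. □

**Remark 5.3.** On these systems, the exponent of the squared error is at most $(1+\eta+o(1))\lambda$ per step for greedy selection. By Theorem 3.1, it is at least $(2-o(1))\lambda$ for Algorithm 3.1.

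## 6. Concluding Remark

For a fixed number $m\ge3$ of blocks and $\lambda\to0$, random selection without immediate repetition attains the best worst-case rate over all selection strategies and all relaxation parameters in $[0,\omega]$, where $1\le\omega\le2$. Neither look-ahead nor convex averaging improves the leading constant $m\omega/(m-\omega)$.

The optimal sequential factor is determined here only to first order in $\lambda$. The lower bounds of Section 4 use blocks with several rows. For single rows, optimality is proved only among blind strategies without relaxation.
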